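# On the Convergence Time of Evolutionary Selfish Routing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the question of how quickly selfish agents who imitate one another balance their latencies in a network. Fischer and Vöcking proved that, for singlecommodity flow, the replicator dynamics reaches an $\epsilon$-approximate equilibrium in time cubic in $1/\epsilon$ and logarithmic in the ratio of the largest latency to the optimal one.

We derive this theorem from one inequality for the average latency and a counting argument. The proof needs no modified potential function, no extremal latency distribution and no differential inequality. It covers arbitrary networks, non-decreasing latency functions and initial populations, and it bounds the total time spent outside approximate equilibria.

## 1 Introduction

An equilibrium describes the traffic in a network only if the users get close to it in reasonable time. Fischer and Vöcking [4] studied this issue for the replicator dynamics of Evolutionary Game Theory, in which agents copy the paths of more successful agents. Their main theorem bounds the time until all but an $\epsilon$-fraction of the agents have latency below $1+\epsilon$ times the average. The bound depends only on $\epsilon$ and on the range of the latencies.

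The simplest earlier proof we know of is the original one, which is also presented in the textbook chapter by Suri [7]. It adds the optimal average latency to the potential of Beckmann, McGuire and Winsten [2], the continuous counterpart of Rosenthal's potential [5]. Using Jensen's inequality, it finds the latency distribution under which this sum falls most slowly. It computes that rate, converts it into a differential inequality, solves the inequality, and estimates the initial and minimal values of the sum. Potential arguments also underlie later results on round-based protocols [3] and on finitely many agents [1].

In this paper we argue with the average latency itself. This quantity can rise as well as fall, so it cannot replace the potential in the original proof. However, its value at any moment bounds all the latency that will later be accumulated outside approximate equilibria. Consequently, the agents spend at most $2\epsilon^{-3}$ time units outside such equilibria with an average latency between $\theta$ and $2\theta$, however often they return to this range. The theorem follows by counting the ranges.

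We keep two calculations from [4]: the variance formula for the derivative of the potential of [2], and the estimate of an integral by a rectangle. The first is an instance of a general principle for potential games [6]. Both are carried out in full below. Chebyshev's inequality and grouping by powers of two are standard devices, and counting all the time spent outside approximate equilibria follows [3].

Section 2 fixes the model and Section 3 states the bounds. Section 4 contains the proofs and compares them with the original argument. Section 5 concludes.

## 2 Known Models

### 2.1 Selfish Routing

Let $G=(V,E)$ be a finite network in which every edge $e$ has a non-decreasing latency function $l_e:[0,1]\to[0,\infty)$. One unit of flow travels from a source to a sink along a set $P$ of paths. A *population* is a vector $\boldsymbol{x}=(x_p)_{p\in P}$ of non-negative numbers with sum 1. The load of an edge and the latency of a path are

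$$x_e=\sum_{p\ni e}x_p \qquad\text{and}\qquad l_p=\sum_{e\in p}l_e(x_e).$$

Exchanging the order of summation gives two expressions for the average latency:

$$\bar l=\sum_{p\in P}x_p\,l_p=\sum_{e\in E}x_e\,l_e(x_e). \tag{1}$$

Write $l_{\max}=\max_{p\in P}\sum_{e\in p}l_e(1)$, and let $l^*$ be the infimum of $\bar l$ over all populations. Every population then satisfies $l^*\le\bar l\le l_{\max}$. We assume $l^*>0$, since the bounds below are void otherwise.

### 2.2 Replicator Dynamics

In the *relative replicator dynamics* of [4], a path gains agents at a rate given by its relative advantage over the average:

$$\dot x_p=x_p\cdot\bigl(1-l_p/\bar l\,\bigr). \tag{2}$$

By (1), the right-hand sides add up to zero. A *solution* is a locally absolutely continuous curve of populations $\boldsymbol{x}(t)$, $t\ge0$, that satisfies (2) almost everywhere. For continuous latency functions these are the usual differentiable solutions. We write $\bar l(t)$ for the average latency of $\boldsymbol{x}(t)$.

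## 3 Speed of Convergence

We use the notion of approximation introduced in [4].

**Definition 1 ($\epsilon$-approximate equilibrium).** *For $\epsilon>0$, call a path $p$* expensive *if $l_p\ge(1+\epsilon)\,\bar l$. A population is at an* $\epsilon$-approximate equilibrium *if the expensive paths together carry flow at most $\epsilon$.*

Fix $\epsilon$ and a solution of (2). Let $B$ be the set of times at which the population is not at an $\epsilon$-approximate equilibrium, and let $|B|$ denote its Lebesgue measure.

**Theorem 1.** *For every singlecommodity network with non-decreasing latency functions and every solution of (2),*

$$|B|<3\,\epsilon^{-3}\ln(2\,l_{\max}/l^*).$$

*In particular, an $\epsilon$-approximate equilibrium is reached within this time.*

The last sentence is Theorem 1 of [4]. The bound proved there is $4\,\epsilon^{-3}\ln(2\,l_{\max}/l^*)$, which the authors write as $\mathcal O(\epsilon^{-3}\ln(l_{\max}/l^*))$. Approximate equilibria need not persist, and the bound on $|B|$ also accounts for all later departures from them.

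The theorem rests on the following inequality.

**Proposition 1.** *For every time $a\ge0$,*

$$\int_{B\cap[a,\infty)}\bar l(t)\,dt\;\le\;\epsilon^{-3}\,\bar l(a).$$

The same calculation gives the multicommodity bound of [4, Theorem 3]. In that setting $P$ is partitioned into sets $P_i$ carrying demands $d_i>0$ with sum 1. Commodity $i$ has average latency $\bar l_i=d_i^{-1}\sum_{p\in P_i}x_pl_p$. For $p\in P_i$, this average replaces $\bar l$ in (2) and in Definition 1. Finally, $l^*$ is the infimum of $\bar l_i$ over all commodities and populations.

**Theorem 2.** *For multicommodity flow, $|B|\le\epsilon^{-3}\,l_{\max}/l^*$.*

## 4 Proofs

We begin with the inequality for the average latency.

*Proof (of Proposition 1).* Passing from edges to paths and using first $\sum_p\dot x_p=0$ and then (2), we have

$$-\sum_{e\in E}l_e(x_e)\,\dot x_e\;=\;\sum_{p\in P}(\bar l-l_p)\,\dot x_p\;=\;\bar l\,\sum_{p\in P}x_p\bigl(1-l_p/\bar l\,\bigr)^2. \tag{3}$$

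All terms on the right are non-negative. At times in $B$, the expensive paths carry flow more than $\epsilon$ and each has $(1-l_p/\bar l)^2\ge\epsilon^2$, so the right-hand side is at least $\epsilon^3\,\bar l$. Integrate (3) over $[a,b]$ and substitute $u=x_e(t)$ on each edge:¹

$$\epsilon^3\int_{B\cap[a,b]}\bar l(t)\,dt\;\le\;\sum_{e\in E}\int_{x_e(b)}^{x_e(a)}l_e(u)\,du\;\le\;\sum_{e\in E}x_e(a)\,l_e(x_e(a))\;=\;\bar l(a). \tag{4}$$

The second inequality holds edge by edge. If $x_e(b)\ge x_e(a)$, the integral is at most zero. Otherwise, the interval has length at most $x_e(a)$ and the integrand is at most $l_e(x_e(a))$. Now let $b\to\infty$. □

It remains to count.

*Proof (of Theorem 1).* For $\theta>0$ let $B_\theta=\{t\in B \mid \theta\le\bar l(t)<2\theta\}$. For every $a\in B_\theta$, Proposition 1 gives

$$\theta\cdot|B_\theta\cap[a,\infty)|\;\le\;\epsilon^{-3}\,\bar l(a)\;<\;2\theta\,\epsilon^{-3}.$$

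Letting $a$ approach $\inf B_\theta$, we obtain $|B_\theta|\le2\epsilon^{-3}$, which also holds if $B_\theta$ is empty. The sets $B_\theta$ with $\theta=2^kl^*$, for integers $0\le k\le\log_2(l_{\max}/l^*)$, cover $B$. Hence

$$|B|\le2\,\epsilon^{-3}\log_2(2\,l_{\max}/l^*)<3\,\epsilon^{-3}\ln(2\,l_{\max}/l^*). \qquad\square$$

¹ For continuous $l_e$ this is the ordinary substitution rule, which does not require $x_e(t)$ to be monotone. By dominated convergence the rule is preserved under bounded pointwise limits of $l_e$. It therefore holds for all bounded Borel functions, including discontinuous non-decreasing ones.

What has been saved? Identity (3) and the rectangle estimate in (4) correspond to formulas (5) and (9) of [4]. The other three parts of the original proof are no longer needed.

1. *The extremal distribution.* The proof in [4] applies Jensen's inequality twice, solves for a worst-case distribution with two latency values and evaluates it (formulas (6)–(8) there). Since (3) is a sum of squares, we just discard the paths that are not expensive, as in Chebyshev's inequality.
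2. *The modified potential.* To turn exponential decay into a time bound, one needs a positive lower bound on the decaying quantity. The potential $\sum_e\int_0^{x_e}l_e(u)\,du$ can be far smaller than $l^*$: for a single link with latency $u^d$ it is $1/(d+1)$, while $l^*=1$. The proof in [4] adds $l^*$ and then compares the sum with each of $\bar l$, $l^*$ and $l_{\max}$. We use only an upper bound on a difference of two values of the ordinary potential.
3. *The differential inequality.* We establish no rate of decay for any quantity. The logarithm is the number of doublings between $l^*$ and $l_{\max}$.

The robustness pointed out in [4] is retained. Suppose that, instead of (2), the agents follow any rule with $(\bar l-l_p)\,\dot x_p\ge0$ on all paths and $\dot x_p\le-c\,\epsilon\,x_p$ on expensive paths, for some $c>0$. Then the middle expression in (3) is non-negative, and it is at least $c\,\epsilon^3\,\bar l$ on $B$. Theorem 1 follows with its bound divided by $c$.

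Finally, we turn to several commodities.

*Proof (of Theorem 2).* The derivatives $\dot x_p$ add up to zero within each $P_i$, so (3) becomes

$$-\sum_{e\in E}l_e(x_e)\,\dot x_e=\sum_i\bar l_i\sum_{p\in P_i}x_p\bigl(1-l_p/\bar l_i\bigr)^2 .$$

This is non-negative, and it is at least $\epsilon^3l^*$ on $B$. Integrating as in (4) with $a=0$ gives $\epsilon^3\,l^*\,|B|\le\bar l(0)\le l_{\max}$. □

## 5 Conclusions and Open Problems

The convergence theorem of Fischer and Vöcking follows from one property of the dynamics: the latency still to be accumulated outside approximate equilibria is at most $\epsilon^{-3}$ times the current average latency. This property is invariant under scaling, so every doubling of the latency range adds the same amount to the time bound.

Our argument does not answer the following questions.

- The lower bound in [4] is linear in $1/\epsilon$, whereas Theorem 1 is cubic. What is the correct exponent?
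- Can Theorem 2 be improved, as asked in [4]? The counting step does not carry over, because $\bar l(a)$ may be dominated by a commodity with high latency while the agents on expensive paths belong to one with low latency.
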